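# Meta-Learning with a Sparse Hyper-covariance: Exact Learning Curves, Sharp Thresholds and Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curve of a meta-learning problem is the smallest risk achievable on a new task, as a function of the number $L$ of training tasks. We determine this curve in the high-dimensional Gaussian random-effects linear model when the covariance $\Omega$ of the $p$ coefficients is sparse. For every sparse prior on $\Omega$, the optimal risk is asymptotically the oracle ridge risk of an optimal lossy compression of $\Omega$. For an arbitrary sparse matrix with unknown variable labels, the curve unfolds at $L\asymp\log p$ and the compression is explicit: it keeps the diagonal blocks of the partition that best trades Kullback–Leibler divergence against a price of $\log p$ per merger. For stationary coefficients this gives an all-or-nothing threshold with an exact constant. Finally, for a class that includes banded, stationary and lattice matrices, one penalized likelihood estimator attains the curve without knowing the entries or the sparsity pattern of $\Omega$. The designs may be correlated, and every task may have fewer samples than features.

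## 1 Introduction

A meta-learner uses *training tasks* to predict better on a new *test task*. The basic quantitative question is how much a given number of training tasks is worth. We study it in the random-effects model of Jin, Balasubramanian and Paul (2024), with Gaussian coefficients and noise:
$$
y^{(\ell)}=X^{(\ell)}\bar\beta^{(\ell)}+\varepsilon^{(\ell)},\qquad \bar\beta^{(\ell)}\sim N(0,\Omega/p),\qquad \varepsilon^{(\ell)}\sim N(0,\sigma^2I).
$$
Tasks $\ell=1,\dots,L$ are for training and task $0$ is the test task. Designs, coefficients and noises are independent given the *hyper-covariance* $\Omega$, and the design laws do not depend on $\Omega$. The risk of a method is its expected squared error in predicting a new test response, whose covariate has second moment matrix $\Sigma$.

Generalized ridge regression with weight matrix $A$ estimates the test coefficient by
$$
\beta(A)=\big(X^{(0)\top}X^{(0)}+p\sigma^2A^{-1}\big)^{-1}X^{(0)\top}y^{(0)}.
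$$
Write $R(A,\Omega)$ for its risk. The best weight is $A=\Omega$, which gives the oracle risk
$$
R^{\mathsf{OR}}(\Omega)=\sigma^2+\sigma^2\,\mathbb E\operatorname{tr}\Big[\Sigma\big(X^{(0)\top}X^{(0)}+p\sigma^2\Omega^{-1}\big)^{-1}\Big].
$$
Jin et al. compute the limit of this risk and show that any weight consistent in operator norm attains it. When $\Omega$ has $s$ nonzero off-diagonal entries, their consistency guarantee for the noisy model requires $L\gg(p+s)\log p$. This leaves open how many tasks are actually needed, and what can be achieved before $\Omega$ becomes estimable.

We answer both questions. For a partition $\mathcal P$ of the variables, let $\Omega_{\mathcal P}$ be $\Omega$ with the entries between different blocks set to zero. Let $\mathsf d(\Omega,A)$ be the Kullback–Leibler divergence between the laws of one training task under $\Omega$ and under $A$. Choose
$$
\mathcal P^*\in\arg\min_{\mathcal P}\big\{(p-|\mathcal P|)\log p+L\,\mathsf d(\Omega,\Omega_{\mathcal P})\big\}. \tag{1}
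$$
If $\Omega$ is sparse and its variables are labelled at random, then, away from the jumps of the curve,
$$
\text{smallest risk of any meta-learner}=\mathbb E\,R^{\mathsf{OR}}(\Omega_{\mathcal P^*})+o(1).
$$
The training tasks reveal the covariance inside the blocks of $\mathcal P^*$ and nothing useful between them.

This is Theorem 2.2. It follows from Theorem 2.1, which covers every sparse prior and the whole range $s=o(pL)$. Corollary 2.3 solves (1) for stationary coefficients. Theorem 3.1 gives an estimator that attains the curve adaptively.

### 1.1 Related Work

Precise asymptotics for ridge regression with a given weight are due to Dobriban and Wager (2018), Wu and Xu (2020) and Jin et al. (2024). For tasks that share a subspace, rates are given by Tripuraneni et al. (2021) and Cai, Chakraborty and Kpotufe (2026). For directly observed vectors, the scale $\log p$ is familiar from sparse covariance estimation (Bickel and Levina, 2008; Cai and Zhou, 2012). Chandrasekaran and Jordan (2013) consider denoising a banded matrix with unknown ordering. These estimation results determine risks up to constants.

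The closest exact results concern planted structures:

- database alignment (Dai et al., 2019);
- hidden cycles and nearest neighbor graphs (Bagaria et al., 2020; Ding et al., 2021);
- general weakly dense subgraphs, whose full error curve is found by Lee et al. (2025).

In those models the likelihood factors over edges. Here it does not, since a dense design couples all entries of $\Omega$. To my knowledge, Theorems 2.1 and 2.2 are new even for directly observed vectors.

Several ingredients come from earlier work. Our variational problem is an averaged form of the index of resolvability of Barron and Cover (1991), which classically gives upper bounds; the main work here is the matching lower bound. Their minimum complexity method is the basis of our estimator. For direct observations, the minimizers of (1) are the principal partitions of Narayanan (1991), used for clustering by Chan et al. (2016). Lemma A.2 adapts the Stein kernel method of Nourdin, Peccati and Swan (2014) and Ledoux, Nourdin and Peccati (2015). Lemma A.5 adapts concentration and transport arguments from network information theory (Polyanskiy and Wu, 2016; Wu and Özgür, 2018).

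### 1.2 Notation

- The constants $\sigma>0$ and $0<a<b$ are fixed and known. We set $\mathbb S=\{A: aI_p\preceq A\preceq bI_p\}$, and $\operatorname{Proj}$ is the Frobenius projection onto $\mathbb S$.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|\cdot|$ is the Euclidean norm of a vector.
- Limits are taken as $p\to\infty$. For random matrices, $A\approx B$ means $\mathbb E\|A-B\|_F^2=o(p)$.
- $\mathsf H$ and $\mathsf I$ are entropy and mutual information, in nats.
- $\mathcal D_\ell$ is the data of $\ell$ training tasks, designs included. For random $\Omega$, we put $\bar\Omega_\ell=\mathbb E[\Omega\mid\mathcal D_\ell]$ and $\mathsf I_\ell=\mathsf I(\Omega;\mathcal D_\ell)$.
- The rank of a partition is $r(\mathcal P)=p-|\mathcal P|$. If $A\in\mathbb S$, then $A_{\mathcal P}\in\mathbb S$.
- $C$ and $c$ are positive constants that depend only on the constants in the assumptions.

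## 2 Characterizing the optimal predictive performance

### 2.1 Assumptions

Write $G=X/(\sigma\sqrt p)$ for a normalized design.

**Assumption 2.1 (Designs).** There is a constant $K$ such that the training designs are i.i.d., have $n\le Kp$ rows, and satisfy
$$
\mathbb E\|G\|^8\le K,\qquad \mathbb E\|G\Delta G^\top\|_F^2\ge K^{-1}\|\Delta\|_F^2\quad\text{for all symmetric }\Delta.
$$
The test task satisfies $\mathbb E\|G^{(0)}\|^2\le K$ and $\|\Sigma\|\le K$.

This covers $X=Z\Sigma_1^{1/2}$ with $n\asymp p$, where $Z$ has i.i.d. standardized entries with bounded eighth moment and the spectrum of $\Sigma_1$ is bounded away from $0$ and $\infty$. The first bound follows from Fact C.5. For the second, the off-diagonal entries alone give
$$
\mathbb E\|X\Delta X^\top\|_F^2\ge n(n-1)\lambda_{\min}(\Sigma_1)^2\|\Delta\|_F^2.
$$
The second bound is an averaged form of condition (e) of Jin et al. Averaging is necessary when $n<p$, because $\Delta=vv^\top$ with $Xv=0$ violates the pointwise form.

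**Assumption 2.2 (Sparsity).** The matrix $\Omega$ is drawn from a prior on $\mathbb S$, and $N=N_p$ is a sequence with
$$
\frac1p\,\mathbb E\sum_{i,j}\min\{\Omega_{ij}^2,\,1/N\}\to0 .
$$

We will take $L$ of order $N$. The diagonal entries force $N\to\infty$. The assumption holds whenever $\Omega$ has $o(pN)$ nonzero entries, and it also allows approximate sparsity. The prior needs no independence or symmetry.

Define
$$
\Psi_p(\ell)=\inf_q\big\{\mathsf H(q(\Omega))+\ell\,\mathbb E\,\mathsf d(\Omega,q(\Omega))\big\}, \tag{2}
$$
where $q:\mathbb S\to\mathbb S$ ranges over measurable maps with finite range. This is a lossy compression problem for $\Omega$ that involves no observed data.

**Assumption 2.3 (Limit).** For each $t\ge0$, the ratio $\Psi_p(tN)/(pN)$ converges to a limit $\psi(t)$.

These functions of $t$ vanish at $0$, and they are concave and uniformly Lipschitz by Lemma A.1. So Assumption 2.3 always holds along a subsequence, and $\psi$ is differentiable outside a countable set.

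### 2.2 Precise asymptotics for an arbitrary sparse prior

Let $R_L^*$ be the smallest risk, averaged over the prior, among all measurable predictors that use $\mathcal D_L$, the test sample and the new covariate.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold and let $L/N\to t\in(0,\infty)$.*

*(i) We have $\mathsf I_L/(pN)\to\psi(t)$.*

*(ii) Suppose that $\psi$ is differentiable at $t$. Let $W=q(\Omega)$ attain $\Psi_p(L)$ up to $o(pN)$. Then*
$$
\bar\Omega_L\approx W\qquad\text{and}\qquad R_L^*=\mathbb E\,R^{\mathsf{OR}}(W)+o(1).
$$

*(iii) In the setting of (ii), every estimator $\hat\Omega\in\mathbb S$ computed from the training tasks satisfies*
$$
\mathbb E\,R(\hat\Omega,\Omega)\le R_L^*+Cp^{-1}\,\mathbb E\|\hat\Omega-W\|_F^2+o(1).
$$
*In particular, generalized ridge regression with weight $\bar\Omega_L$ attains $R_L^*+o(1)$.*

Thus the posterior mean is asymptotically a deterministic function of $\Omega$, even when it is far from $\Omega$.

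### 2.3 The learning curve of a given sparse matrix

Fix a sequence of matrices $\Omega_0\in\mathbb S$ with
$$
\frac1p\sum_{i,j}\min\{\Omega_{0,ij}^2,\,1/\log p\}\to0. \tag{3}
$$
For example, $\Omega_0$ may be any matrix in $\mathbb S$ with $o(p\log p)$ nonzero entries. Let $\Omega=\Pi\Omega_0\Pi^\top$, where $\Pi$ is a uniform permutation matrix, and take $N=\log p$.

**Theorem 2.2.** *Let Assumption 2.1 and (3) hold, and let $L/\log p\to t\in(0,\infty)$. Then*
$$
\Psi_p(L)=\mathbb E\min_{\mathcal P}\big\{r(\mathcal P)\log p+L\,\mathsf d(\Omega,\Omega_{\mathcal P})\big\}+o(p\log p). \tag{4}
$$
*Suppose also that Assumption 2.3 holds and $\psi$ is differentiable at $t$. Then every choice of minimizer $\mathcal P^*=\mathcal P^*(\Omega)$ in (1) satisfies*
$$
\bar\Omega_L\approx\Omega_{\mathcal P^*},\qquad R_L^*=\mathbb E\,R^{\mathsf{OR}}(\Omega_{\mathcal P^*})+o(1).
$$

A block of $m$ variables costs $(m-1)\log p$, however many nonzero entries it contains. Weak entries can therefore be learned jointly.

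**Remark 2.1 (Minimax form).** Suppose that the laws of the designs and of the new covariate are invariant under permutations of the variables. The Bayes rule then has the same risk for every labelling. Hence $R_L^*$ is the minimax risk over all relabellings of $\Omega_0$. It is also a lower bound, at $\Omega_0$ itself, for every permutation-equivariant method.

**Remark 2.2 (The scale).** Compare $\mathcal P^*$ with the coarsest and the finest partition. Lemma A.1 gives $\mathsf d(\Omega,\Omega_{\mathcal P^*})\le Cp/t$ and $r(\mathcal P^*)\le Cpt$. At most $2r(\mathcal P^*)$ variables lie in blocks of size two or more, so
$$
\|\Omega_{\mathcal P^*}-\Omega\|_F^2\le Cp/t,\qquad \|\Omega_{\mathcal P^*}-\operatorname{diag}\Omega\|_F^2\le2b^2r(\mathcal P^*)\le Cpt.
$$
Since $R_L^*$ is nonincreasing in $L$, the oracle risk is attained when $L\gg\log p$. When $L\ll\log p$, every method has risk at least $\mathbb E R^{\mathsf{OR}}(\operatorname{diag}\Omega)-o(1)$.

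**Example 2.1 (Direct observations).** If $G=\tau^{-1/2}I$, the training data amount to $L$ samples from $N(0,\Theta)$ with $\Theta=\Omega+\tau I$. Here
$$
\mathsf d(\Omega,\Omega_{\mathcal P})=\tfrac12\log\det\Theta_{\mathcal P}-\tfrac12\log\det\Theta .
$$
Theorem 2.2 shows that the smallest mean squared Frobenius error for estimating $\Theta$ is $\mathbb E\|\Theta-\Theta_{\mathcal P^*}\|_F^2+o(p)$. If $\Theta$ consists of disjoint pairs with correlations $\rho_j$, then pair $j$ is kept when $-\frac L2\log(1-\rho_j^2)>\log p$. This agrees with the partial alignment threshold of Dai et al. (2019). Several values of $\rho_j$ produce a staircase.

### 2.4 A sharp threshold for stationary coefficients

For $\gamma>0$ and a probability measure $\mu$ on $[a,b]$, put
$$
\phi(\mu)=\frac12\min_{v>0}\Big\{\int\log(1+v\lambda)\,\mu(d\lambda)+\frac{\gamma\sigma^2v-1-\log(\gamma\sigma^2v)}{\gamma}\Big\}. \tag{5}
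$$

**Corollary 2.3.** *Let $\Omega_{0,ij}=\omega_{i-j}$, with a nonconstant spectral density $g(x)=\sum_k\omega_ke^{ikx}\in[a,b]$. Let $\mu_g$ be the law of $g$ at a uniform point of $[0,2\pi]$. In addition to Assumption 2.1, suppose that the training designs have i.i.d. $N(0,1)$ entries and $p/n\to\gamma\in(0,\infty)$. Define*
$$
t^*=\frac1{\phi(\delta_{\omega_0})-\phi(\mu_g)}.
$$
*Then $\psi(t)=\min\{t/t^*,1\}$. If $L/\log p\to t\in(0,\infty)$, then*
$$
R_L^*=o(1)+\begin{cases}R^{\mathsf{OR}}(\omega_0I),&t<t^*,\\ \mathbb E\,R^{\mathsf{OR}}(\Omega),&t>t^*.\end{cases}
$$

Below the threshold, no meta-learner improves on ordinary ridge regression with a tuned scalar penalty. Above it, the oracle risk is attainable.

**Example 2.2.** The simulations of Jin et al. use a tridiagonal matrix with $g(x)=16+10\cos x$, standard Gaussian covariates and $\sigma=1$. Take their ratio $\gamma=1.28$ for all tasks. The minimizers in (5) are about $0.1213$ for $\delta_{16}$ and $0.1336$ for $\mu_g$, and $t^*$ is about $42.4$. At $L=t^*\log p$, the limiting optimal risk drops from $6.44$ to the oracle value $5.85$.

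## 3 Adaptive estimation of the hyper-covariance matrix

The posterior mean in Theorem 2.2 uses $\Omega_0$. We now remove this knowledge. Let $m=\lceil\sqrt{\log p}\,\rceil$.

**Assumption 3.1.**

(a) The training designs are $Z\Sigma_1^{1/2}$ with $n\asymp p$. The entries of $Z$ are i.i.d., standardized and uniformly sub-Gaussian, and the spectrum of $\Sigma_1$ is bounded away from $0$ and $\infty$.

(b) Some partition $\mathcal Q$ with blocks of size at most $m$ satisfies $\|\Omega_0-(\Omega_0)_{\mathcal Q}\|_F^2=o(p)$.

Condition (b) implies (3). Cutting into intervals or cubes shows that it holds for matrices of bounded bandwidth, for those in Corollary 2.3, and for finite-range covariances on a grid of fixed dimension. The estimator does not use $\mathcal Q$.

A *candidate* is a pair $(\mathcal P,B)$. Here $\mathcal P$ is a partition with blocks of size at most $m$, and $B=B_{\mathcal P}$ is a symmetric matrix whose entries are multiples of $1/\log p$ in $[-b,b]$. The weight of the candidate is $\operatorname{Proj}B$. Let $l(A)$ be the log-likelihood of the training tasks under $A$. For $\alpha>0$, let $\hat\Omega_\alpha$ be the weight of a candidate that maximizes
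$$
l(\operatorname{Proj}B)-(1+\alpha)\,r(\mathcal P)\log p, \tag{6}
$$
with ties broken uniformly at random.

**Theorem 3.1.** *Assume all the hypotheses of Theorem 2.2, and Assumption 3.1. Then*
$$
\lim_{\alpha\downarrow0}\limsup_{p\to\infty}\frac1p\mathbb E\|\hat\Omega_\alpha-\Omega_{\mathcal P^*}\|_F^2=0,\qquad
\lim_{\alpha\downarrow0}\limsup_{p\to\infty}\big[\mathbb E\,R(\hat\Omega_\alpha,\Omega)-R_L^*\big]=0.
$$

In the setting of Remark 2.1, the risk of $\beta(\hat\Omega_\alpha)$ does not depend on the labelling. At each such $\Omega_0$, it therefore matches the best equivariant method designed for that matrix.

**Remark 3.1.** Problem (6) is a combinatorial search, and whether the curve can be attained in polynomial time remains open. Adaptation is proved only under Assumption 3.1. All results use the Gaussian law of the coefficients and noise, whereas the estimation bounds of Jin et al. allow sub-Gaussian laws.

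## A Proofs for Section 2

### A.1 Technical lemmas

Rescale a task by $\theta=\sqrt p\,\bar\beta$, $\xi=\varepsilon/\sigma$ and $u=y/\sigma$, so that $u=G\theta+\xi$. For $A\in\mathbb S$, put
$$
V_A=I+GAG^\top,\qquad M_A=AG^\top V_A^{-1},\qquad J_A=I-M_AG=(I+AG^\top G)^{-1}.
$$
On the test task, $\sqrt p\,\beta(A)=M_Au$. We have $G^\top V_A^{-1}G\preceq A^{-1}$, and conjugating by $A^{1/2}$ gives $\|J_A\|\le\sqrt{b/a}$. Multiplying on the right by $V_\Omega$ verifies
$$
M_\Omega-M_A=J_A(\Omega-A)G^\top V_\Omega^{-1}. \tag{7}
$$
Let $f_G(A)=\frac12\log\det V_A$, and let $F=\mathbb Ef_G$ for a training design.

**Lemma A.1.** *On $\mathbb S$, the functions $f_G$, $\mathsf d(\Omega,\cdot)$ and $pR^{\mathsf{OR}}$ are $C\sqrt p$-Lipschitz in Frobenius norm, and $f_G$ is concave. Moreover*
$$
c\|\Omega-A\|_F^2\le\mathsf d(\Omega,A)=F(A)+\langle\nabla F(A),\Omega-A\rangle-F(\Omega)\le C\|\Omega-A\|_F^2.
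$$
*The risk $R(A,\Omega)$ is affine in $\Omega$ and is at most $R^{\mathsf{OR}}(\Omega)+C\|\Omega-A\|_F^2/p$.*

*Proof.* We have $0\preceq\nabla f_G(A)=\frac12G^\top V_A^{-1}G\preceq I/(2a)$. The Hessian is $\nabla^2f_G(A)[\Delta,\Delta]=-\frac12\|V_A^{-1/2}G\Delta G^\top V_A^{-1/2}\|_F^2$, so
$$
\frac{\|G\Delta G^\top\|_F^2}{2(1+b\|G\|^2)^2}\le-\nabla^2f_G(A)[\Delta,\Delta]\le\frac{\|\Delta\|_F^2}{2a^2}. \tag{8}
$$
The event $\|G\|^4>2K^2$ contributes at most $\|\Delta\|_F^2/(2K)$ to $\mathbb E\|G\Delta G^\top\|_F^2$. Restricting to its complement gives $-\nabla^2F(A)[\Delta,\Delta]\ge c\|\Delta\|_F^2$.

The identity for $\mathsf d$ is the Gaussian divergence formula, and its bounds follow from those on $\nabla^2F$. The gradients of $\mathsf d(\Omega,\cdot)$ and $pR^{\mathsf{OR}}$ are $\nabla^2F(A)[\Omega-A]$ and $\mathbb EJ_A^\top\Sigma J_A$. Both have Frobenius norm at most $C\sqrt p$.

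The risk of a linear rule depends only on second moments, so it is affine in $\Omega$. Finally, $R(A,\Omega)-R^{\mathsf{OR}}(\Omega)=p^{-1}\mathbb E|\Sigma^{1/2}(M_\Omega-M_A)u|^2$, and (7) gives the last bound. ∎

For a $\sigma$-field $\mathcal F$, let $\Omega^{\mathcal F}=\mathbb E[\Omega\mid\mathcal F]$ and define
$$
D(\mathcal F)=\mathbb E\,\mathsf d(\Omega,\Omega^{\mathcal F})=\mathbb E[F(\Omega^{\mathcal F})-F(\Omega)],\qquad D_\ell=D(\mathcal D_\ell).
$$
By Lemma A.1, every $\mathcal F$-measurable $A\in\mathbb S$ satisfies
$$
\mathbb E\,\mathsf d(\Omega,A)-D(\mathcal F)=\mathbb E\,\mathsf d(\Omega^{\mathcal F},A)\ge c\,\mathbb E\|\Omega^{\mathcal F}-A\|_F^2. \tag{9}
$$
In particular, $D(\mathcal F)$ decreases as $\mathcal F$ grows.

**Lemma A.2 (One task).** *Fix $G$, and let $\Omega\in\mathbb S$ be random with mean $A$. Put $e_u=\mathbb E\|\mathbb E[\Omega\mid u]-A\|_F^2$ and $e_\theta=\mathbb E\|\mathbb E[\Omega\mid\theta]-A\|_F^2$. Then*

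*(a) $0\le f_G(A)-\mathbb Ef_G(\Omega)-\mathsf I(\Omega;u)\le b\|G\|^4\sqrt{p\,e_u}$;*

*(b) $\mathbb E\big|\mathbb E[\theta\mid u]-M_Au\big|^2\le(b/a)\|G\|^2e_\theta$.*

*Proof.* (a) The middle quantity is the divergence of the law of $u$ from $N(0,V_A)$. Let $u_s=u+\sqrt s\,z$, where $z$ is an independent standard Gaussian vector. The score of $u_s$ minus the score of $N(0,V_A+sI)$ equals
$$
\begin{aligned}
\zeta_s&=\mathbb E\big[\big((V_A+sI)^{-1}-(V_\Omega+sI)^{-1}\big)u_s\mid u_s\big]\\
&=(V_A+sI)^{-1}G\;\mathbb E\big[(\Omega-A)G^\top(V_\Omega+sI)^{-1}u_s\mid u_s\big].
\end{aligned}
$$
By Fact C.2, the divergence is $\frac12\int_0^\infty\mathbb E|\zeta_s|^2ds$. Jensen's inequality gives $\mathbb E|\zeta_s|^2\le\|G\|^4b^2p$.

For a second bound, note that $(V_\Omega+sI)^{-1}u_s=s^{-1/2}\mathbb E[z\mid u_s,\Omega]$ and that $z$ is independent of $(\Omega,u)$. The last conditional expectation in the display is therefore
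$$
s^{-1/2}\,\mathbb E\big[(\mathbb E[\Omega\mid u]-A)G^\top z\mid u_s\big].
$$
Hence $\mathbb E|\zeta_s|^2\le\|G\|^4e_u/(s(1+s)^2)\le\|G\|^4e_u/s^2$. To finish, use $\int_0^\infty\min\{b^2p,e_u/s^2\}\,ds=2b\sqrt{pe_u}$.

(b) We have $\mathbb E[\theta\mid u,\Omega]=M_\Omega u$ and $\mathbb E[\xi\mid u,\Omega]=V_\Omega^{-1}u$. Since $\xi$ is independent of $(\Omega,\theta)$, identity (7) yields
$$
\mathbb E[\theta\mid u]-M_Au=J_A\,\mathbb E\big[(\mathbb E[\Omega\mid\theta]-A)G^\top\xi\mid u\big].
$$
Apply Jensen's inequality. ∎

**Lemma A.3 (Many tasks).** *Consider $k$ training tasks whose designs $G_j$ are $\mathcal F$-measurable, and whose coefficients and noises are independent of $\mathcal F$ given $\Omega$. Let $A_j=\mathbb E[\Omega\mid\mathcal F,u_1,\dots,u_{j-1}]$. Then*
$$
0\le\sum_{j=1}^k\mathbb E[f_{G_j}(A_j)-f_{G_j}(\Omega)]-\mathsf I(\Omega;u_1,\dots,u_k\mid\mathcal F)\le Cp\sqrt k.
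$$

*Proof.* Use the chain rule and apply Lemma A.2(a) conditionally to each task. By Cauchy–Schwarz, the total error is at most
$$
b\sqrt p\,\Big(\sum_j\mathbb E\|G_j\|^8\Big)^{1/2}\Big(\sum_j\mathbb E\|A_{j+1}-A_j\|_F^2\Big)^{1/2}.
$$
The last sum is at most $b^2p$, because $(A_j)$ is a martingale in $\mathbb S$. ∎

Call training tasks $\mathcal T_1,\dots,\mathcal T_k$ *fresh* if, designs included, they are independent of $\mathcal F$ given $\Omega$. The design of a fresh task whose response is unobserved does not change the posterior. Adjoining these designs to $\mathcal F$ in Lemma A.3 therefore gives
$$
0\le\sum_{j=0}^{k-1}D(\mathcal F,\mathcal T_{\le j})-\mathsf I(\Omega;\mathcal T_{\le k}\mid\mathcal F)\le Cp\sqrt k. \tag{10}
$$

The tasks are i.i.d. given $\Omega$, so $\mathsf I_\ell$ is concave in $\ell$. Its increments lie in $[0,Cp]$. Every subsequence thus has a further subsequence along which
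$$
\mathsf I_{\lfloor tN\rfloor}/(pN)\to\iota(t)\quad\text{for all }t\ge0,
$$
with $\iota$ concave and Lipschitz. We work along such a subsequence until we have shown that $\iota=\psi$.

**Lemma A.4 (Small side information has no effect).** *Let $\iota$ be differentiable at $t>0$ and let $L/N\to t$. Let $U$ be any random variable with $\mathsf I(\Omega;U\mid\mathcal D_L)=o(pN)$. Then*
$$
D_L/p\to\iota'(t),\qquad D(\mathcal D_L,U)/p\to\iota'(t),\qquad\mathbb E[\Omega\mid\mathcal D_L,U]\approx\bar\Omega_L.
$$

*Proof.* Take $k=\lfloor\eta N\rfloor$ with $0<\eta<t$. By (10) and the monotonicity of $D$,
$$
kD_L\le\mathsf I_L-\mathsf I_{L-k}+Cp\sqrt k.
$$
With $k$ fresh tasks, (10) and the chain rule also give
$$
kD(\mathcal D_L,U)\ge\mathsf I(\Omega;\mathcal T_{\le k}\mid\mathcal D_L,U)\ge\mathsf I_{L+k}-\mathsf I_L-\mathsf I(\Omega;U\mid\mathcal D_L).
$$
Divide by $kp$, let $p\to\infty$, and then let $\eta\to0$. Since $D(\mathcal D_L,U)\le D_L$, both limits follow. The last claim follows from (9). ∎

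**Lemma A.5 (Resampling).** *Given $\Omega$, let $Y$ and $Y'$ be independent $N(0,V(\Omega))$ vectors, where $I\preceq V(\Omega)\preceq V_+$ for a fixed matrix $V_+$. Let $U$ be a finite-valued function of $(\Omega,Y)$ with $\mathsf H(U\mid\Omega)\le h$. Then*
$$
\mathsf H(U\mid Y')\le\mathsf H(U\mid Y)+h+\sqrt{2h\operatorname{tr}V_+}.
$$

*Proof.* The claim depends only on the laws of $(\Omega,U,Y)$ and $(\Omega,U,Y')$. Applying Fact C.1 given $(\Omega,U)$, we may therefore couple $Y$ and $Y'$ so that
$$
\mathbb E|V_+^{-1/2}(Y-Y')|^2\le2\,\mathsf I(U;Y\mid\Omega)\le2h.
$$
Let $\tilde Y=Y+z$ with independent $z\sim N(0,\eta V_+)$. The chain rule gives
$$
\mathsf I(U;Y)\le\mathsf I(U;Y')+\mathsf I(U;\tilde Y\mid Y')+\mathsf I(U;Y\mid\tilde Y).
$$
The second term is at most the information carried by a Gaussian channel with input $Y-Y'$:
$$
\mathsf I(U;\tilde Y\mid Y')\le\mathsf I(Y-Y';Y-Y'+z)\le\frac{\mathbb E|V_+^{-1/2}(Y-Y')|^2}{2\eta}\le\frac h\eta.
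$$
The third term is at most $h+\mathsf I(\Omega;Y\mid\tilde Y)$. The differential entropy of $Y$ given $\tilde Y$ is at most that of $z$. Given $(\tilde Y,\Omega)$, the vector $Y$ is Gaussian with precision matrix $V(\Omega)^{-1}+(\eta V_+)^{-1}$. Thus
$$
\mathsf I(\Omega;Y\mid\tilde Y)\le\tfrac12\mathbb E\log\det\big(I+\eta V_+V(\Omega)^{-1}\big)\le\tfrac\eta2\operatorname{tr}V_+.
$$
Optimizing over $\eta$ proves the lemma. ∎

### A.2 Proof of Theorem 2.1

By Assumption 2.2, we can choose $\epsilon\to0$ with $N\epsilon^2\to\infty$ so slowly that $\mathbb E\sum_{i,j}\min\{\Omega_{ij}^2,\epsilon^2\}=o(p)$. Round each entry of $\Omega$ toward zero to a multiple of $\epsilon$, and call the result $\Omega^\epsilon$. Then $\Omega^\epsilon\approx\Omega$. Each row of $\Omega$ has norm at most $b$, so the support $S$ of $\Omega^\epsilon$ has at most
$$
\kappa=b^2/\epsilon^2=o(N)
$$
entries per row.

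**Step 1: The upper bound.** For any $W=q(\Omega)$ as in (2), the chain rule, (10) and (9) give
$$
\begin{aligned}
\mathsf I_L+\mathsf H(W\mid\mathcal D_L)&=\mathsf H(W)+\mathsf I(\Omega;\mathcal D_L\mid W)\\
&\le\mathsf H(W)+\sum_{\ell<L}D(W,\mathcal D_\ell)\le\mathsf H(W)+L\,\mathbb E\,\mathsf d(\Omega,W).
\end{aligned} \tag{11}
$$
Hence $\iota\le\psi$.

**Step 2: The posterior mean keeps some entries and discards the rest.** Let $\iota$ be differentiable at $t>0$, and let $L/N\to t$. Put $\delta=\sqrt{\kappa/N}\to0$ and
$$
T=\big\{(i,j):\mathbb P((i,j)\in S\mid\mathcal D_L)\ge\delta\big\}.
$$
Then $|T|\le p\kappa/\delta=o(pN)$. Let $U$ equal $\Omega^\epsilon$ on $T$ and zero elsewhere.

Given $\Omega$, the matrix $U$ is determined by a subset of $S$. Given $\mathcal D_L$, the matrix $U/\epsilon$ is an integer vector indexed by $T$, with squared norm at most $p\kappa$. The number of such vectors is at most $e^{p\kappa}\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^{|T|}\le e^{p\kappa}2^{|T|}$. Therefore
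$$
\mathsf H(U\mid\Omega)\le p\kappa,\qquad\mathsf H(U\mid\mathcal D_L)=o(pN).
$$

Lemma A.4 gives $\bar\Omega_L\approx\mathbb E[\Omega^\epsilon\mid\mathcal D_L,U]$, and the right side equals $U$ on $T$. Also $\bar\Omega_L\approx\mathbb E[\Omega^\epsilon\mid\mathcal D_L]$, and Cauchy–Schwarz gives
$$
\sum_{(i,j)\notin T}\mathbb E[\Omega^\epsilon_{ij}\mid\mathcal D_L]^2\le\delta\,\mathbb E[\|\Omega\|_F^2\mid\mathcal D_L]\le\delta b^2p.
$$
Combining the entries in $T$ with those outside it, we obtain
$$
U\approx\bar\Omega_L. \tag{12}
$$

**Step 3: The lower bound.** Write $\mathcal D_L=(\mathbf G,Y)$, where $\mathbf G$ lists the designs and $Y$ stacks the rescaled responses. Keep $\Omega$ and $\mathbf G$, and draw new coefficients and noises to obtain $\mathcal D'=(\mathbf G,Y')$.

Apply Lemma A.5 given $\mathbf G$, with $h=p\kappa$ and with $V_+$ block diagonal with blocks $I+bG_\ell G_\ell^\top$. Since $\mathbb E\operatorname{tr}V_+\le CpL$,
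$$
\mathsf H(U\mid\mathcal D')\le\mathsf H(U\mid\mathcal D_L)+p\kappa+Cp\sqrt{\kappa L}=o(pN).
$$
So Lemma A.4 also applies to $(\mathcal D',U)$.

Let $\Omega'=\mathbb E[\Omega\mid\mathcal D',U]$, and let $\Omega_{-\ell}$ be the posterior mean given $\mathcal D'$ with task $\ell$ removed. By (9) and Lemma A.4, uniformly in $\ell$,
$$
c\,\mathbb E\|\Omega'-\Omega_{-\ell}\|_F^2\le D_{L-1}-D(\mathcal D',U)=o(p).
$$
Now apply Lemma A.3 to $Y'$ with $\mathcal F=\sigma(\mathbf G,U)$. Each $A_\ell$ there is a conditional expectation of $\Omega'$, given a $\sigma$-field containing $G_\ell$. By concavity and the Lipschitz bound,
$$
\mathbb Ef_{G_\ell}(A_\ell)\ge\mathbb Ef_{G_\ell}(\Omega')\ge\mathbb Ef_{G_\ell}(\Omega_{-\ell})-o(p)=\mathbb EF(\Omega_{-\ell})-o(p).
$$
The equality holds because $G_\ell$ is independent of $\Omega_{-\ell}$. Summing over $\ell$ and using $D_{L-1}\ge D_L$ gives
$$
\mathsf I(\Omega;Y'\mid\mathbf G,U)\ge LD_L-o(pN).
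$$

The chain rule gives
$$
\mathsf I_L=\mathsf I(\Omega;U\mid\mathbf G)+\mathsf I(\Omega;Y'\mid\mathbf G,U)-\mathsf I(\Omega;U\mid\mathcal D').
$$
The last term is $o(pN)$. Since $\mathbf G$ is independent of $\Omega$, the first term is at least $\mathsf I(\Omega;U)\ge\mathsf H(U)-p\kappa$. We conclude that
$$
\mathsf I_L\ge\mathsf H(U)+L\,\mathbb E\,\mathsf d(\Omega,\bar\Omega_L)-o(pN). \tag{13}
$$

By (12) and Lemma A.1, we may replace $\bar\Omega_L$ in (13) by $\operatorname{Proj}U$. This matrix is a function of $\Omega$ and of randomness $\Xi$ independent of $\Omega$, namely the designs and standard Gaussian vectors. Each value of $\Xi$ defines a map $q$ admissible in (2), and $\mathsf H(U)\ge\mathsf H(\operatorname{Proj}U\mid\Xi)$. Averaging over $\Xi$ gives $\mathsf I_L\ge\Psi_p(L)-o(pN)$.

Thus $\iota=\psi$ on a dense set, and everywhere by continuity. This holds for every subsequential limit $\iota$, which proves (i).

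**Step 4: Identification of the posterior mean.** Let $t$ and $W$ be as in (ii). By (i), the right side of (11) is $\mathsf I_L+o(pN)$. Hence
$$
\mathsf H(W\mid\mathcal D_L)=o(pN),\qquad\sum_{\ell<L}\big[\mathbb E\,\mathsf d(\Omega,W)-D(W,\mathcal D_\ell)\big]=o(pN).
$$
The summands are nonnegative, so one of them is $o(p)$ at an index $L'<L$ with $L'/N\to t$. By (9), $W\approx\mathbb E[\Omega\mid W,\mathcal D_{L'}]$.

Next, $D_{L'}\ge D(W,\mathcal D_{L'})\ge D(W,\mathcal D_L)$, and both ends equal $p\psi'(t)+o(p)$ by Lemma A.4. Using (9) and Lemma A.4 once more,
$$
W\approx\mathbb E[\Omega\mid W,\mathcal D_{L'}]\approx\mathbb E[\Omega\mid W,\mathcal D_L]\approx\bar\Omega_L.
$$

**Step 5: The risk.** Let $(G,\theta,u)$ now denote the test task. Gaussian entropy bounds give $\mathsf I(\Omega;\theta\mid\mathcal D_L)\le\frac p2\log(b/a)=o(pN)$. So $\mathbb E[\Omega\mid\mathcal D_L,\theta]\approx\bar\Omega_L$ by Lemma A.4.

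The optimal predictor uses the posterior mean of $\theta$. Lemma A.2(b), applied given $(\mathcal D_L,G)$, yields
$$
\mathbb ER(\bar\Omega_L,\Omega)-R_L^*=\frac1p\mathbb E\big|\Sigma^{1/2}\big(\mathbb E[\theta\mid\mathcal D_L,G,u]-M_{\bar\Omega_L}u\big)\big|^2=o(1).
$$
Since $R$ is affine in $\Omega$, every estimator from the training tasks satisfies $\mathbb ER(\hat\Omega,\Omega)=\mathbb ER(\hat\Omega,\bar\Omega_L)$. In particular, $R_L^*=\mathbb ER^{\mathsf{OR}}(\bar\Omega_L)+o(1)$. Parts (ii) and (iii) now follow from Step 4 and Lemma A.1. ∎

### A.3 Proof of Theorem 2.2

Keep the notation above, with $N=\log p$. Then $1\le\kappa\le\log p$ for large $p$. Let $\Gamma$ be the graph formed by the off-diagonal entries of $S$. It is a uniform relabelling of a fixed graph $\Gamma_0$ with degrees at most $\kappa$.

Let $\varphi$ be a forest on $\{1,\dots,p\}$ with $r$ edges. Its trees form a partition $\mathcal P(\varphi)$ of rank $r$. Root each tree at its smallest vertex. We use three counts.

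1. *There are at most $2^pp^r$ such forests.* Choose the vertices that are not roots, and then their parents.

2. *$\mathbb P(\varphi\subset\Gamma)\le(e\kappa)^pp^{-r}$.* To embed $\varphi$ in $\Gamma_0$, there are at most $p$ choices for each root and $\kappa$ for every other vertex. Divide $p^{p-r}\kappa^r$ by $p!\ge(p/e)^p$.

3. *On the event $\varphi\subset\Gamma$, the matrix $\Omega^\epsilon_{\mathcal P(\varphi)}$ takes at most $e^{o(p\log p)}$ values, uniformly in $\varphi$.* Let $m=\lceil\sqrt{\log p}\,\rceil$. For the trees with more than $m$ vertices, specify their embedding in $\Gamma_0$, in at most $p^{p/m}\kappa^p$ ways. For the other trees, specify every entry of the block, in at most $(2\sqrt\kappa+1)^{pm}$ ways.

**Upper bound in (4).** Take a spanning forest of the part of $\Gamma$ that lies inside the blocks of $\mathcal P^*$. It has at most $r(\mathcal P^*)$ edges, and its partition gives the same truncation of $\Omega^\epsilon$ as $\mathcal P^*$ does. By counts 1 and 3, the matrix $W=\operatorname{Proj}\Omega^\epsilon_{\mathcal P^*}$ satisfies
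$$
\mathsf H(W)\le\mathbb E\,r(\mathcal P^*)\log p+o(p\log p).
$$
Since $W\approx\Omega_{\mathcal P^*}$, Lemma A.1 gives the upper bound.

**Lower bound in (4).** Passing to subsequences, we may assume Assumption 2.3. Both $\Psi_p(L)$ and the expected minimum are $Cp$-Lipschitz in $L$. It is therefore enough to treat points $t$ where $\psi$ is differentiable.

Take $U$ from Step 2. Let $\varphi$ be a spanning forest of its support graph, chosen as a function of $U$, and let $\mathcal P=\mathcal P(\varphi)$. We always have $\varphi\subset\Gamma$. Count 2 thus bounds the probability of each value of $U$, and
$$
\mathsf H(U)\ge\mathbb E\,r(\mathcal P)\log p-o(p\log p).
$$
By count 3, $\mathsf H(U,\Omega^\epsilon_{\mathcal P}\mid\mathcal D_L)=o(p\log p)$. Lemma A.4 and (12) give
$$
\mathbb E[\Omega^\epsilon\mid\mathcal D_L,U,\Omega^\epsilon_{\mathcal P}]\approx\bar\Omega_L\approx U.
$$
Truncate both ends to the blocks of $\mathcal P$. The left end becomes $\Omega^\epsilon_{\mathcal P}$ and the right end is unchanged. So $\Omega_{\mathcal P}\approx U\approx\bar\Omega_L$. Now (11) and (13) give
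$$
\Psi_p(L)\ge\mathsf I_L\ge\mathbb E\big[r(\mathcal P)\log p+L\,\mathsf d(\Omega,\Omega_{\mathcal P})\big]-o(p\log p).
$$
This proves (4). It also shows that $W$ attains $\Psi_p(L)$ up to $o(p\log p)$. The remaining claims follow from Theorem 2.1(ii). ∎

### A.4 Proof of Corollary 2.3

Since $\sum_k\omega_k^2<\infty$, dominated convergence gives (3). Strict Jensen's inequality, at the minimizing $v$ for $\delta_{\omega_0}$, gives $\phi(\mu_g)<\phi(\delta_{\omega_0})$.

The design law is invariant under sign changes of columns, so $\nabla F(\Omega_{\mathcal P})$ vanishes outside the blocks of $\mathcal P$. Write $\mu_A$ for the empirical spectral distribution of $A$. By Lemma A.1 and Facts C.3 and C.4, uniformly in $\mathcal P$,
$$
\mathsf d(\Omega,\Omega_{\mathcal P})=F(\Omega_{\mathcal P})-F(\Omega)=p\big[\phi(\mu_{\Omega_{\mathcal P}})-\phi(\mu_g)\big]+o(p).
$$

Fix $v>0$ and a block $E$ of $\mathcal P$, listed in the original order. The determinant of $I+v\Omega_{EE}$ is a product of successive conditional variances of a stationary Gaussian sequence with spectral density $1+vg$. The first factor is $1+v\omega_0$. Every other factor is at least the variance given the whole past. By Fact C.4,
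$$
\log\det(I+v\Omega_{EE})\ge\log(1+v\omega_0)+(|E|-1)\int\log(1+v\lambda)\,\mu_g(d\lambda).
$$
Sum over the blocks and put $x=|\mathcal P|/p$. Definition (5) gives
$$
\phi(\mu_{\Omega_{\mathcal P}})\ge x\,\phi(\delta_{\omega_0})+(1-x)\,\phi(\mu_g).
$$
So the objective in (1), divided by $p\log p$, is at least $1-x+xt/t^*-o(1)$. The finest and coarsest partitions attain this bound asymptotically. By (4), $\psi(t)=\min\{t/t^*,1\}$.

If $t<t^*$, every minimizer has $x\to1$, and $\Omega_{\mathcal P^*}\approx\omega_0I$ as in Remark 2.2. If $t>t^*$, every minimizer has $x\to0$. Comparison with the coarsest partition then gives $\mathsf d(\Omega,\Omega_{\mathcal P^*})=o(p)$, so $\Omega_{\mathcal P^*}\approx\Omega$. Theorem 2.2 completes the proof. ∎

## B Proofs for Section 3

Let $h_A$ be the density of $N(0,V_A)$, and define $\mathcal B(A,A')=-\log\mathbb E_G\int\sqrt{h_Ah_{A'}}$.

**Lemma B.1.** *Under Assumption 3.1(a), $\mathcal B(A,A')\ge c\|A-A'\|_F^2-C$ for all $A,A'\in\mathbb S$.*

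*Proof.* Let $\Delta=A-A'$. A Gaussian integral and (8) give
$$
-\log\int\sqrt{h_Ah_{A'}}=f_G\Big(\frac{A+A'}2\Big)-\frac{f_G(A)+f_G(A')}2\ge\frac{\|G\Delta G^\top\|_F^2}{16(1+b\|G\|^2)^2}.
$$
For a fixed matrix $M$ and a design row $x$, we have $\mathbb E|Mx|^2\ge c\|M\|_F^2$ and $\mathbb E|Mx|^4\le C\|M\|_F^4$. The Paley–Zygmund inequality gives $\mathbb P(|Mx|^2\ge c\|M\|_F^2)\ge c$. By Hoeffding's inequality, a block $G'$ of $\lfloor n/2\rfloor$ rows satisfies $\|MG'^\top\|_F^2\ge c\|M\|_F^2$ with probability at least $1-e^{-cp}$.

Apply this successively to two disjoint blocks $G'$ and $G''$, and use Fact C.5. With probability at least $1-4e^{-cp}$,
$$
\|G\Delta G^\top\|_F^2\ge\|G''\Delta G'^\top\|_F^2\ge c\|\Delta\|_F^2\qquad\text{and}\qquad\|G\|\le C.
$$
Hence $e^{-\mathcal B(A,A')}\le e^{-c\|\Delta\|_F^2}+4e^{-cp}$. The claim follows because $\|\Delta\|_F^2\le b^2p$. ∎

*Proof of Theorem 3.1.* Fix $\alpha\in(0,1)$. Write $\hat\Omega=\hat\Omega_\alpha$, let $\hat r$ be the rank of the selected partition, and let $r^*=r(\mathcal P^*)$. Let $l_\ell$ be the log-likelihood of task $\ell$, and put $\Lambda=\mathbb E[l(\hat\Omega)-l(\Omega)]$. Theorems 2.1 and 2.2 give
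$$
\mathsf I_L=\mathbb Er^*\log p+LD_L+o(p\log p). \tag{14}
$$

**Step 1: A competitor.** Truncate $\Omega$ to the common refinement of $\mathcal P^*$ and the relabelled $\mathcal Q$, and round its entries toward zero. This gives a candidate of rank at most $r^*$. Its weight $A^*$ is a function of $\Omega$, and $A^*\approx\Omega_{\mathcal P^*}\approx\bar\Omega_L$. Therefore $\mathbb E[l(A^*)-l(\Omega)]=-LD_L+o(p\log p)$. Since the selected candidate maximizes (6),
$$
\Lambda\ge-LD_L-(1+\alpha)\,\mathbb E(r^*-\hat r)\log p-o(p\log p). \tag{15}
$$

**Step 2: A change of measure.** There are at most $2^pp^r(2b\log p+1)^{pm}$ candidates of rank $r$. So the sum $Z_p$ of $p^{-r(\mathcal P)}$ over all candidates satisfies $0\le\log Z_p=o(p\log p)$.

Let $P$ be the joint law of the selected candidate and $\mathcal D_L$. Under a second law $Q$, draw a candidate with probability $p^{-r(\mathcal P)}/Z_p$, and then draw $L$ tasks with its weight as hyper-covariance. The density of $P$ is at most the marginal density of $\mathcal D_L$. The expected log-ratio of that marginal density to the density under $\Omega$ is $-\mathsf I_L$. Hence
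$$
0\le\operatorname{KL}(P\|Q)\le-\mathsf I_L-\Lambda+\mathbb E\hat r\log p+\log Z_p\le\alpha\,\mathbb E(r^*-\hat r)\log p+o(p\log p),
$$
where the last step uses (14) and (15). In particular, $\mathbb E\hat r\le\mathbb Er^*+o(p)$. The middle expression is nonnegative, so using (14) again we obtain
$$
\operatorname{KL}(P\|Q)\le(\alpha+o(1))\,p\log p,\qquad\Lambda\le-LD_L+o(p\log p). \tag{16}
$$

**Step 3: Comparison with the posterior mean.** Let $k=\lceil\sqrt\alpha L\rceil$, and view $A=\bar\Omega_{L-k}$ as a fixed function of the first $L-k$ tasks. Define
$$
\chi=k\,\mathcal B(\hat\Omega,A)+\frac12\sum_{\ell>L-k}\big(l_\ell(A)-l_\ell(\hat\Omega)\big).
$$
Conditioning on the candidate and the first $L-k$ tasks shows that $\mathbb E_Qe^\chi=1$. By Jensen's inequality, $\mathbb E_P\chi\le\operatorname{KL}(P\|Q)$.

The estimator is symmetric in the tasks, so $\mathbb E[l_\ell(\hat\Omega)-l_\ell(\Omega)]=\Lambda/L$. For $\ell>L-k$, we have $\mathbb E[l_\ell(A)-l_\ell(\Omega)]=-D_{L-k}$. Together with (16), this gives
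$$
\frac1p\,\mathbb E\,\mathcal B(\hat\Omega,A)\le\frac{\sqrt\alpha}t+\frac{D_{L-k}-D_L}{2p}+o(1).
$$
Lemma B.1 and (9) now yield
$$
\frac1p\mathbb E\|\hat\Omega-\bar\Omega_L\|_F^2\le C\Big(\frac{\sqrt\alpha}t+\frac{D_{L-k}-D_L}p\Big)+o(1).
$$
By Lemma A.4, $D_{L'}/p\to\psi'(t)$ for every sequence with $L'/\log p\to t$. A diagonal argument then shows that $\limsup_p(D_{L-k}-D_L)/p\to0$ as $\alpha\downarrow0$. Since $\bar\Omega_L\approx\Omega_{\mathcal P^*}$, the first claim follows. The second follows from Theorem 2.1(iii). ∎

## C Auxiliary Results

**Fact C.1** (Talagrand, 1996). For every law $P$ and positive definite $V$, there is a coupling of $Y\sim P$ and $Y'\sim N(0,V)$ with $\mathbb E|V^{-1/2}(Y-Y')|^2\le2\operatorname{KL}(P\|N(0,V))$.

**Fact C.2** (de Bruijn's identity; see Verdú, 2010). Let $P$ have finite second moment and let $Q$ be a nondegenerate Gaussian law. Let $p_s$ and $q_s$ be the densities of their convolutions with $N(0,sI)$. Then
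$$
\operatorname{KL}(P\|Q)=\frac12\int_0^\infty\!\!\int|\nabla\log p_s-\nabla\log q_s|^2\,p_s\,dx\,ds.
$$

**Fact C.3** (Tulino and Verdú, 2004, Theorem 2.39, in the present normalization). Let $X$ have i.i.d. $N(0,1)$ entries with $p/n\to\gamma$. If $A_p\in\mathbb S$ and $\mu_{A_p}$ converges weakly to $\mu$, then $f_G(A_p)/p\to\phi(\mu)$ almost surely. The fixed-point equation of that theorem is the stationarity condition of (5),
$$
\sigma^2v+\int\frac{v\lambda}{1+v\lambda}\,\mu(d\lambda)=\frac1\gamma,
$$
whose unique solution is the minimizer. Since $0\le f_G/p\le b\|G\|^2/2$, the expectations also converge. Continuity of $\phi$ and compactness then give $\sup_{A\in\mathbb S}|F(A)/p-\phi(\mu_A)|\to0$.

**Fact C.4** (Szegő and Kolmogorov; see Grenander and Szegő, 1958). Let $g$ be a spectral density bounded away from $0$ and $\infty$. The empirical spectral distributions of its Toeplitz matrices converge weakly to $\mu_g$. In the associated stationary Gaussian sequence, the variance of one term given the whole past is $\exp\int\log\lambda\,\mu_g(d\lambda)$.

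**Fact C.5.** Let $Z$ be an $n\times p$ matrix with i.i.d. standardized entries and $n\asymp p$. Seginer (2000) shows that
$$
\mathbb E\|Z\|^8\le C\big(\mathbb E\max_i|Z_{i\cdot}|^8+\mathbb E\max_j|Z_{\cdot j}|^8\big).
$$
With a bounded eighth moment, $\mathbb E(|Z_{i\cdot}|^2-p)^4\le Cp^2$, and similarly for columns. The right side is then $O(p^4)$. For uniformly sub-Gaussian entries, $\mathbb P(\|Z\|>C\sqrt p)\le2e^{-p}$ (Vershynin, 2018, Theorem 4.4.5).
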